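# Short Proofs for Optimal Dividends of a Compound Poisson Process under a Stochastic Interest Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Zhang obtained two theorems on dividends paid at a rate at most $M$ from a compound Poisson surplus with premium rate $c$, under independent stochastic discounting. We give short, self-contained proofs of both, assuming as they do that the expected discount factor decays exponentially. For geometric Brownian discounting, exponential claims and $M<c$, the explicit value function comes from one first-order linear equation. For the Vasicek model, we show that the value function is locally Lipschitz and is a viscosity solution of the HJB equation. If $M>c$, the supersolution inequality at an atom of the claim distribution is taken without the endpoint of the claim integral. The viscosity proof rests on one Gaussian computation over a fixed short time interval. It uses no stopping times, no Itô formula for the surplus and no smoothing.

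**Keywords:** Optimal dividends, Hamilton–Jacobi–Bellman equation, Threshold strategy, Vasicek model, Viscosity solution

## 1 Introduction

Since De Finetti [5], the expected discounted dividends paid before ruin have served as a measure of the worth of an insurer. For a constant interest rate and bounded dividend rates, threshold strategies were shown to be optimal by Asmussen and Taksar [2] for a Brownian surplus, and by Gerber and Shiu [10] for a compound Poisson surplus with exponential claims. Kyprianou, Loeffen and Pérez [11] extended this to completely monotone jump densities. For general claims the value function need not be smooth, and Azcue and Muler [3] worked with viscosity solutions instead. The survey [1] gives further references.

Eisenberg [6] studied a Brownian surplus under two kinds of random discounting: a geometric Brownian motion and the Vasicek short rate [14]. Tian and Zhang [13] treated the compound Poisson surplus in the same two settings. Their Theorem 3.1 solves the first problem explicitly when claims are exponential and the maximal dividend rate $M$ is below the premium rate $c$. Their Theorem 4.5 states that the value function of the second problem is a viscosity solution of the HJB equation. This paper simplifies the proofs of both theorems.

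In Section 3 we prove the first theorem. Our unknown is the claim integral of the value function, which we define by one linear differential equation. No system of matching conditions has to be solved, and the derivative inequalities omitted in [13] take a few lines. The passage to an effective constant rate is known from [6, 8, 13], and the formulas are those of [10] at that rate. Choosing the threshold by minimizing a denominator is also a known device [10, 11], as is the use of convexity of the derivative below the threshold [11].

In Section 4 we prove the second theorem, where the saving is larger. The proof in [13] asserts dynamic programming at arbitrary stopping times, referring to the methods of [3]. Its subsolution part then perturbs the test function, mollifies the value function, glues the two together and applies Itô's formula up to an exit time. We need dynamic programming only at a deterministic time $h$, and we prove it. The strategy can then be removed path by path. If no claim arrives by time $h$, it matters to first order only through the total amount paid. If one claim arrives, monotonicity in the surplus gives a bound that does not involve it. What remains is a Gaussian expectation.

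We also obtain Lipschitz continuity in the surplus, where [13] obtains the Hölder exponent $1/2$. Atoms of the claim distribution require an endpoint convention that [13] does not specify; see Remark 4.5.

Deducing the viscosity property from a one-step expansion is a classical scheme; see Fleming and Soner [9, Section II.5] and, for jump processes, Neufeld and Nutz [12]. Pasting nearly optimal strategies on a grid is standard [3, 7], and the explicit dependence of the discount factor on the initial rate is used in [6, 13]. We borrow these ideas but use no theorem from these works.

## 2 Problem Formulation

Let $N$ be a Poisson process with intensity $\lambda>0$, let $Y_1,Y_2,\dots$ be i.i.d. nonnegative claims with distribution $G$, and let $B$ be a standard Brownian motion. These are mutually independent. Put $Z_t=\sum_{k\le N_t}Y_k$.

A strategy is a process $L_t=\int_0^t l_s\,ds$, where $l$ takes values in $[0,M]$ and is predictable for the filtration generated by $(B,Z)$. The set $\mathcal U_{ad}$ of strategies does not depend on the initial state. For initial capital $x\ge0$, the surplus, the ruin time and the survival indicator are

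$$X_t=x+ct-Z_t-L_t,\qquad \tau=\inf\{t:X_t<0\},\qquad I_t=\mathbf 1_{\{X_u\ge0\text{ for all }u\le t\}}.$$

The discount factor $D_t$, specified in each section, depends on $B$ and on an initial value $r\in\mathbb R$. The return function and the value function are

$$J^L(r,x)=E\int_0^\tau D_sl_s\,ds=E\int_0^\infty D_sI_sl_s\,ds,\qquad V(r,x)=\sup_{L\in\mathcal U_{ad}}J^L(r,x).$$

Functions of the surplus are set equal to zero at negative surplus.

## 3 Discounting by a Geometric Brownian Motion

Throughout this section $M<c$, $G(y)=1-e^{-\beta y}$ with $\beta>0$, and

$$D_t=e^{-r-mt-\delta B_t},\qquad q:=m-\delta^2/2>0.$$

The HJB equation is

$$mV_r+\frac{\delta^2}{2}V_{rr}+cV_x-\lambda V+\lambda\int_0^xV(r,x-y)\,dG(y)+\max_{0\le l\le M}l\,(e^{-r}-V_x)=0. \tag{3.1}$$

For a function $e^{-r}F(x)$ it becomes

$$cF'+M(1-F')^+=(\lambda+q)F-\lambda H,\qquad H(x)=\int_0^xF(x-y)\beta e^{-\beta y}\,dy. \tag{3.2}$$

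### 3.1 Solution of the HJB Equation

We construct $H\in C^2[0,\infty)$ with $H(0)=0$ and put $F=H+H'/\beta$. Then $(e^{\beta x}H)'=\beta e^{\beta x}F$, so the second relation in (3.2) holds automatically. Let

$$P(\xi)=c\xi^2+(\beta c-\lambda-q)\xi-\beta q,\qquad P_M(\xi)=P(\xi)-M\xi(\xi+\beta).$$

With $\partial=d/dx$, the two branches of (3.2) are

$$cF'=(\lambda+q)F-\lambda H\iff P(\partial)H=0, \tag{3.3}$$

$$(c-M)F'+M=(\lambda+q)F-\lambda H\iff P_M(\partial)H=-\beta M. \tag{3.4}$$

Both polynomials have a positive leading coefficient, equal $\lambda\beta$ at $-\beta$, and equal $-\beta q$ at $0$. So each has one positive root and one root in $(-\beta,0)$. Let $R_1>R_2$ be the roots of $P$, and let $S$ be the negative root of $P_M$ (called $S_2$ in [13]). Since $P(S)=MS(S+\beta)<0$,

$$-\beta<R_2<S<0<R_1.$$

Hence the function

$$W(x)=(R_1-S)e^{R_1x}+(S-R_2)e^{R_2x}$$

is positive, strictly convex and tends to infinity. Let $b^*$ be its minimum point on $[0,\infty)$, and define $H$ by

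$$H'(x)-SH(x)=\gamma W(x\wedge b^*),\qquad H(0)=0,\qquad\text{where }\gamma=\frac{-SM}{qW(b^*)}>0. \tag{3.5}$$

Either $b^*=0$ or $W'(b^*)=0$, so the right-hand side is $C^1$ and $H$ is $C^2$. Solving (3.5) gives

$$H=\gamma\,(e^{R_1x}-e^{R_2x})\ \text{ on }[0,b^*],\qquad H=\frac Mq+\text{const}\cdot e^{Sx}\ \text{ on }[b^*,\infty).$$

Thus (3.3) holds on $[0,b^*)$ and (3.4) holds on $[b^*,\infty)$. To obtain (3.2), it remains to show that $F'\ge1$ on the first interval and $F'\le1$ on the second.

Put $\kappa=-S\frac Mq\left(1+\frac S\beta\right)$. Then

$$\kappa-1=-\frac{P(S)}{\beta q}-1=\frac{cS}{\beta q}(R_1+R_2-S),\qquad W'(0)=(R_1-R_2)(R_1+R_2-S).$$

As $S<0$, we have $b^*=0$ exactly when $\kappa\le1$. In that case $H=\frac Mq(1-e^{Sx})$, and $F'=\kappa e^{Sx}\le1$.

Suppose now that $\kappa>1$. By continuity both (3.3) and (3.4) hold at $b^*$, and subtracting them gives $F'(b^*)=1$. Therefore $F'(x)=e^{S(x-b^*)}\le1$ for $x\ge b^*$. The function $(\lambda+q)F-\lambda H$ is $C^1$, so differentiating the two equations gives

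$$cF''(b^*-)=(c-M)F''(b^*+)=(c-M)S<0.$$

On $[0,b^*]$ the function

$$F'=\frac\gamma\beta\left[R_1(\beta+R_1)e^{R_1x}-R_2(\beta+R_2)e^{R_2x}\right]$$

is a positive combination of exponentials, hence convex. Its slope at the right endpoint is negative, so it decreases to $F'(b^*)=1$. This establishes (3.2) in both cases.

**Theorem 3.1** ([13, Theorem 3.1]). *Let $M<c$ and $q>0$, and let the claims be exponential with rate $\beta$. The value function is $V(r,x)=e^{-r}F(x)$, and it is a continuously differentiable solution of (3.1). If $\kappa\le1$, then $b^*=0$ and*

$$F(x)=\frac Mq\left[1-\Big(1+\frac S\beta\Big)e^{Sx}\right].$$

*If $\kappa>1$, then $b^*=\dfrac1{R_1-R_2}\log\dfrac{R_2^2-SR_2}{R_1^2-SR_1}>0$ and*

$$F(x)=\begin{cases}-\dfrac{SM}{\beta q}\,\dfrac{(\beta+R_1)e^{R_1x}-(\beta+R_2)e^{R_2x}}{(R_1-S)e^{R_1b^*}-(R_2-S)e^{R_2b^*}},&x<b^*,\\[3mm] \dfrac Mq+\dfrac1S\,e^{S(x-b^*)},&x\ge b^*.\end{cases}$$

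*In both cases it is optimal to pay at the rate $l_s^*=M\mathbf 1_{\{X_s\ge b^*\}}$.*

**Proof.** The formulas follow from the construction above, with $b^*$ obtained from $W'(b^*)=0$ when $\kappa>1$. It remains to identify $e^{-r}F$ with $V$, which is the usual verification argument.

Since $M<c$, the surplus increases strictly between claims. So the threshold rule determines a unique path, and under any strategy ruin can occur only at a claim. Writing $X_{s-}$ for $X_s$ makes $l^*$ predictable without changing $L^*$.

Fix a strategy. Both $F$ and $F'$ are bounded. The process $F(X_{t\wedge\tau})$ has finite variation, and

$$F(X_{t\wedge\tau})-\int_0^{t\wedge\tau}\big[(c-l_s)F'+\lambda(H-F)\big](X_s)\,ds$$

is a martingale, square integrable at each time. Also $dD_t=-qD_t\,dt-\delta D_t\,dB_t$ and $E\int_0^tD_s^2\,ds<\infty$. The product rule and (3.2) therefore give

$$E\big[D_tF(X_{t\wedge\tau})\big]+E\int_0^{t\wedge\tau}D_sl_s\,ds=e^{-r}F(x)-E\int_0^{t\wedge\tau}D_s\big[M(1-F')^+-l_s(1-F')\big](X_s)\,ds.$$

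The last integrand is nonnegative, and it vanishes for $l^*$. The first term tends to zero as $t\to\infty$, because $ED_t=e^{-r-qt}$. Hence $J^L\le e^{-r}F=J^{L^*}$. $\square$

## 4 The Ornstein–Uhlenbeck Interest Rate

Now $G$ and $M>0$ are arbitrary. For constants $a,\hat b,\hat\delta>0$, let

$$dr_t=a(\hat b-r_t)\,dt+\hat\delta\,dB_t,\quad r_0=r,\qquad U_t=\int_0^tr_s\,ds,\qquad D_t=e^{-U_t}.$$

As in [13, Remark 4.2], we assume that

$$b:=\hat b-\frac{\hat\delta^2}{2a^2}>0.$$

The HJB equation is $\mathcal L[V]=0$, where

$$\begin{aligned}\mathcal L[\varphi](r,x)={}&\Big[-(r+\lambda)\varphi+a(\hat b-r)\varphi_r+\frac{\hat\delta^2}2\varphi_{rr}+c\varphi_x+\max_{0\le l\le M}l(1-\varphi_x)\Big](r,x)\\&+\lambda\int_{[0,x]}\varphi(r,x-y)\,dG(y).\end{aligned} \tag{4.1}$$

Put $k(t)=(1-e^{-at})/a\in[0,1/a]$. The explicit solution of the rate equation is

$$r_t=\hat b+(r-\hat b)e^{-at}+\hat\delta\int_0^te^{-a(t-s)}dB_s,\qquad U_t=\hat bt+(r-\hat b)k(t)+\hat\delta\int_0^tk(t-s)\,dB_s. \tag{4.2}$$

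So $(r_t,U_t)$ is Gaussian, $\operatorname{Cov}(r_t,U_t)=\hat\delta^2k(t)^2/2$, and

$$d_t:=ED_t=\exp\Big(-\hat bt-(r-\hat b)k(t)+\frac{\hat\delta^2}2\int_0^tk(s)^2ds\Big). \tag{4.3}$$

Under the weight $e^{-U_h}/d_h$, the variable $r_h$ stays Gaussian with the same variance, and its mean decreases by $\operatorname{Cov}(r_h,U_h)$. Thus, for a standard normal $\zeta$ and measurable $f$ of at most exponential growth,

$$E\big[D_hf(r_h-r)\big]=d_h\,Ef(\mu_h+\sigma_h\zeta), \tag{4.4}$$

where, as $h\downarrow0$ and locally uniformly in $r$,

$$d_h=1-rh+O(h^2),\qquad\mu_h=a(\hat b-r)h+O(h^2),\qquad\sigma_h^2=\hat\delta^2h+O(h^2).$$

### 4.1 Regularity of the Value Function

**Lemma 4.1.** *Each $J^L$ is convex in $r$. For $r,r'\in\mathbb R$ and $x'\ge x\ge0$,*

$$0\le J^L(r,x)\le\frac Mb\,e^{|r-\hat b|/a},\qquad J^L(r',x')\ge e^{-|r'-r|/a}J^L(r,x). \tag{4.5}$$

*The same statements hold for $V$.*

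**Proof.** By (4.3), $d_t\le e^{-bt+|r-\hat b|/a}$, which gives the first bound. By (4.2), changing $r$ to $r'$ multiplies $D_t$ by $e^{-(r'-r)k(t)}$. This factor is convex in $r'$ and is at least $e^{-|r'-r|/a}$. Raising $x$ can only increase $I_t$. All these properties survive the supremum over $L$. $\square$

**Lemma 4.2.** *The function $V$ is locally Lipschitz on $\mathbb R\times[0,\infty)$. For every deterministic $h>0$,*

$$V(r,x)=\sup_{L\in\mathcal U_{ad}}T_h^L,\qquad T_h^L:=E\Big[\int_0^hD_sI_sl_s\,ds+D_hI_hV(r_h,X_h)\Big]. \tag{4.6}$$

**Proof.** Regard strategies as predictable functionals of the path of $(B,Z)$. If the path $\omega$ on $[0,h]$ is frozen, then $(l_{h+s})_{s>0}$, as a functional of the increments after $h$, defines a strategy $L^\omega$. Conversely, we obtain a strategy by following $L$ until $h$ and then applying to those increments one of countably many strategies, chosen measurably from the past. Both facts follow by a monotone class argument from the case of elementary predictable processes.

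The increments after $h$ are independent of the past and have the law of $(B,Z)$. Fubini's theorem therefore gives

$$J^L(r,x)=E\Big[\int_0^hD_sI_sl_s\,ds+D_hI_hJ^{L^\omega}(r_h,X_h)\Big]. \tag{4.7}$$

To prove the Lipschitz property, pay nothing until $h$ and then start a fixed strategy $L$. Keep only the event $\{N_h=0\}$ in (4.7). By (4.4), Jensen's inequality and (4.5),

$$\begin{aligned}V(r,x)&\ge e^{-\lambda h}E\big[D_hJ^L(r_h,x+ch)\big]\\&\ge e^{-\lambda h}d_h\,J^L(r+\mu_h,x+ch)\ \ge\ e^{-\lambda h-|\mu_h|/a}d_h\,J^L(r,x+ch).\end{aligned}$$

The last coefficient is $1+O(h)$. Taking the supremum over $L$ and using (4.5), we get

$$0\le V(r,x+ch)-V(r,x)\le O(h),$$

uniformly in $x$ and locally uniformly in $r$. By (4.5), $V$ is also locally Lipschitz in $r$, uniformly in $x$.

The inequality "$\le$" in (4.6) follows from (4.7), since $J^{L^\omega}\le V$. For the converse, fix $L$ and $\varepsilon\in(0,1)$. For each point $g$ of the grid $\varepsilon\mathbb Z\times\varepsilon\mathbb N_0$, choose $L^g$ with $J^{L^g}(g)\ge(1-\varepsilon)V(g)$. Let $g_\varepsilon$ be the point $(r_h,X_h\vee0)$ with both coordinates rounded down to the grid. Follow $L$ until $h$ and then start $L^{g_\varepsilon}$. By (4.7) and (4.5),

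$$V(r,x)\ge E\Big[\int_0^hD_sI_sl_s\,ds+(1-\varepsilon)e^{-\varepsilon/a}D_hI_hV(g_\varepsilon)\Big].$$

Let $\varepsilon\downarrow0$. Continuity of $V$ and Fatou's lemma give $V(r,x)\ge T_h^L$. $\square$

### 4.2 The Viscosity Property

We refer to [4, 9] for the general theory of viscosity solutions. Only the definition is needed here.

**Definition 4.3.** Let $x>0$. A *test function* at $(r,x)$ is a function $\varphi:\mathbb R\times[0,\infty)\to\mathbb R$ that is $C^1$ on $\mathbb R\times(0,\infty)$, has a second derivative $\varphi_{rr}$ at $(r,x)$, and satisfies $\varphi(r,x)=V(r,x)$. The continuous function $V$ is a *viscosity subsolution* at $(r,x)$ if $\mathcal L[\varphi](r,x)\ge0$ for every test function $\varphi\ge V$. It is a *viscosity supersolution* there if $\mathcal L[\varphi](r,x)\le0$ for every test function $\varphi\le V$. It is a *viscosity solution* if both properties hold throughout $\mathbb R\times(0,\infty)$.

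**Theorem 4.4** (cf. [13, Theorem 4.5]). *Assume $b>0$, and let $r\in\mathbb R$ and $x>0$.*

1. *$V$ is a viscosity subsolution at $(r,x)$.*
2. *$V$ is a viscosity supersolution at $(r,x)$ if $x$ is not an atom of $G$ or if $M\le c$. In the remaining case, the supersolution inequality holds with the integral in (4.1) taken over $[0,x)$.*

*In particular, $V$ is a viscosity solution for every $M$ when $G$ is continuous, and for every $G$ when $M\le c$.*

**Proof.** Let $\varphi$ be a test function at $(r,x)$ and put $v=V(r,x)$. All derivatives of $\varphi$ below are evaluated at $(r,x)$. For $u\in[0,M]$ set

$$\Lambda(u)=-(r+\lambda)v+a(\hat b-r)\varphi_r+\frac{\hat\delta^2}2\varphi_{rr}+u+(c-u)\varphi_x,$$

so that the first line of (4.1) equals $\max_u\Lambda(u)$.

*Step 1: counting claims.* Take $h<x/M$, so that $I_h=1$ on $\{N_h=0\}$. We claim that, uniformly in $L$,

$$T_h^L=E\Big[D_h\big(L_h+V(r_h,x+ch-L_h)\big);\,N_h=0\Big]+E\Big[D_hI_hV(r_h,X_h);\,N_h=1\Big]+o(h). \tag{4.8}$$

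The terminal term on $\{N_h\ge2\}$ contributes $O(h^2)$, by (4.5) and the independence of $N$ and $B$. For the dividend term, note that for $s\le h$,

$$\big|D_sI_s-D_h\mathbf 1_{\{N_h=0\}}\big|\le|D_s-D_h|+D_s\mathbf 1_{\{N_h\ge1\}}.$$

The mean of the right side tends to zero uniformly in $s\le h$, because $D_s\to1$ in $L^1$ as $s\downarrow0$. Multiplying by $l_s\le M$ and integrating over $[0,h]$ proves (4.8).

*Step 2: Taylor expansion.* Fix $\varepsilon>0$ and put

$$p_h(\rho,u)=v+\varphi_r\rho+\tfrac12\varphi_{rr}\rho^2+h\big(u+(c-u)\varphi_x\big),\qquad e_h(\rho)=\varepsilon(h+\rho^2)+K|\rho|^3e^{|\rho|/a}.$$

We can choose $K$ so that, for all small $h$, all $\rho\in\mathbb R$ and all $u\in[0,M]$,

$$uh+V\big(r+\rho,\,x+(c-u)h\big)\ \begin{cases}\le p_h(\rho,u)+e_h(\rho)&\text{if }V\le\varphi,\\ \ge p_h(\rho,u)-e_h(\rho)&\text{if }V\ge\varphi.\end{cases} \tag{4.9}$$

Indeed, the mean value theorem in $x$ and Taylor's formula in $r$ give

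$$\varphi(r+\rho,x+\xi)=v+\varphi_r\rho+\tfrac12\varphi_{rr}\rho^2+\varphi_x\xi+o(\rho^2+|\xi|).$$

So for some $\eta>0$, (4.9) holds with any $K\ge0$ when $h,|\rho|\le\eta$. When $h\le\eta<|\rho|$, both $|p_h|$ and, by (4.5), the left side of (4.9) are bounded by a constant times $|\rho|^3e^{|\rho|/a}$. A large $K$ covers this range.

By (4.4), for each fixed $u$,

$$e^{-\lambda h}E\Big[D_h\big(p_h(r_h-r,u)\pm e_h(r_h-r)\big)\Big]=v+h\Lambda(u)\pm\varepsilon(1+\hat\delta^2)h+o(h), \tag{4.10}$$

since the term containing $K$ contributes $O(h^{3/2})$.

*Step 3: subsolution.* Let $V\le\varphi$, and let $u^*$ maximize $\Lambda$. Then $u^*$ also maximizes $p_h(\rho,\cdot)$ for every $\rho$. In the first term of (4.8), apply (4.9) path by path with $u=L_h/h$, and then replace $u$ by $u^*$. In the second term, monotonicity in the surplus gives

$$I_hV(r_h,X_h)\le V(r_h,x+ch-Y_1).$$

Neither bound involves $L$. So (4.6), independence and (4.10) yield

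$$0\le\Lambda(u^*)+\varepsilon(1+\hat\delta^2)+\lambda e^{-\lambda h}E\big[D_hV(r_h,x+ch-Y_1)\big]+o(1).$$

By (4.4), the expectation equals $d_hEV(r+\mu_h+\sigma_h\zeta,\,x+ch-Y_1)$, with $\zeta$ independent of $Y_1$. As $h\downarrow0$, the integrand tends to $V(r,x-Y_1)\mathbf 1_{\{Y_1\le x\}}$. By (4.5), it is dominated by a constant times $e^{|\zeta|/a}$. Letting $h\downarrow0$ and then $\varepsilon\downarrow0$, we obtain

$$0\le\Lambda(u^*)+\lambda\int_{[0,x]}V(r,x-y)\,dG(y)\le\mathcal L[\varphi](r,x).$$

*Step 4: supersolution.* Let $V\ge\varphi$. Take a constant rate $l\equiv u$ and put $x_h=x-(u-c)^+h$. On $\{N_h=1\}$ we have $X_s\ge x_h-Y_1$ for all $s\le h$, and hence

$$I_hV(r_h,X_h)\ge V(r_h,x_h-Y_1).$$

Now $v\ge T_h^L$ and (4.8)–(4.10) give

$$0\ge\Lambda(u)-\varepsilon(1+\hat\delta^2)+\lambda e^{-\lambda h}E\big[D_hV(r_h,x_h-Y_1)\big]+o(1).$$

If $u\le c$, then $x_h=x$. If $u>c$, then $x_h$ tends to $x$ strictly from below. Passing to the limit as in Step 3,

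$$0\ge\Lambda(u)+\lambda\int_{A_u}V(r,x-y)\,dG(y),\qquad A_u=\begin{cases}[0,x],&u\le c,\\ [0,x),&u>c.\end{cases}$$

If $M\le c$ or $x$ is not an atom, we may replace $A_u$ by $[0,x]$ for every $u$. In all cases we may replace it by $[0,x)$, because $V\ge0$. Using $V\ge\varphi$ in the integral and maximizing over $u$ proves assertion 2. $\square$

**Remark 4.5.** The test functions in [13, Definition 4.4] are defined only on $\mathbb R\times(0,\infty)$. At an atom $x$ of $G$, the endpoint of the claim integral calls for $\varphi(r,0)$, so the statement in [13] needs a convention there. Theorem 4.4 gives that statement at every point where no convention is needed, and at all points with the closed interval when $M\le c$.

For $M>c$ we do not claim the supersolution inequality with the closed interval at an atom. A dividend rate above $c$ takes the surplus below $x$ at once, and a claim of size $x$ then causes ruin. For the same reason, the limit $h\to0$ in the proof in [13] also produces the interval $[0,x)$ for such rates.

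## 5 Concluding Remarks

In the geometric Brownian case, equation (3.5) covers the zero threshold and the positive threshold together, and smooth fit follows from the choice of $b^*$. This construction depends on the claims being exponential.

In the Vasicek case, the proof is short because dividends enter the surplus additively and affect neither the interest rate nor the claims. Over a short interval the strategy can therefore be eliminated before any expectation is taken. Uniqueness of the viscosity solution and the form of an optimal strategy, both left open in [13], are not addressed here.

## References

[1] H. Albrecher and S. Thonhauser, Optimality results for dividend problems in insurance, *RACSAM* 103 (2009), 295–320.

[2] S. Asmussen and M. Taksar, Controlled diffusion models for optimal dividend pay-out, *Insurance Math. Econom.* 20 (1997), 1–15.

[3] P. Azcue and N. Muler, Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model, *Math. Finance* 15 (2005), 261–308.

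[4] M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* 27 (1992), 1–67.

[5] B. De Finetti, Su un'impostazione alternativa della teoria collettiva del rischio, *Transactions of the XVth International Congress of Actuaries* 2 (1957), 433–443.

[6] J. Eisenberg, Optimal dividends under a stochastic interest rate, *Insurance Math. Econom.* 65 (2015), 259–266.

[7] J. Eisenberg, Deterministic income with deterministic and stochastic interest rates, arXiv:1603.09519.

[8] J. Eisenberg and P. Krühner, A note on the optimal dividends paid in a foreign currency, arXiv:1603.07615.

[9] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[10] H. U. Gerber and E. S. W. Shiu, On optimal dividend strategies in the compound Poisson model, *N. Am. Actuar. J.* 10(2) (2006), 76–93.

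[11] A. E. Kyprianou, R. Loeffen and J.-L. Pérez, Optimal control with absolutely continuous strategies for spectrally negative Lévy processes, *J. Appl. Probab.* 49 (2012), 150–166.

[12] A. Neufeld and M. Nutz, Nonlinear Lévy processes and their characteristics, *Trans. Amer. Math. Soc.* 369 (2017), 69–95.

[13] L. Tian and X. Zhang, Optimal dividend of compound Poisson process under a stochastic interest rate, arXiv:1807.08081.

[14] O. Vasicek, An equilibrium characterization of the term structure, *J. Financial Econom.* 5 (1977), 177–188.
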